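# Solving Fredholm Integral Equations of the First Kind by Evaporation: the Entropic Wasserstein Gradient Flow Anneals Itself

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the long-time behaviour of the Wasserstein gradient flow of $\mathrm{KL}(\mu,\rho K)-\alpha\,\mathrm{ent}(\rho)$ on $\mathbb R^n$, for every $n$ and every fixed $\alpha>0$. We assume a smooth, strictly positive kernel that decays in $x$, such as a Gaussian, data with stretched-exponential tails, and an initial law with finite second moment. For data of unbounded support, we consider the flows obtained as limits from compactly supported data. The flow is not ergodic: the mass left in a ball of polylogarithmic radius is asymptotic to $1/(\alpha\min\{n/2,1\}\log t)$. Once renormalised, this mass converges to the solution set of the *unregularised* problem, so the bias due to $\alpha$ disappears. If some solution has compact support, the excess loss is $O(\log\log t/\log t)$, which is optimal up to the factor $\log\log t$. If the maximum entropy solution has compact support and finite entropy, the renormalised mass converges to it in $L^1$.

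## 1 Introduction

Crucinio, Doucet and Johansen (n.d.) propose to solve $\mu=\rho K$ by following the Wasserstein gradient flow of $\mathrm{KL}(\mu,\rho K)-\alpha\,\mathrm{ent}(\rho)$. The entropy is meant to choose among the possible solutions, at the price of a bias governed by $\alpha$. Their analysis of the ergodicity of the associated McKean–Vlasov SDE on $\mathbb R^n$ is left unfinished. Crucinio et al. (2024) observe that the functional is unbounded below and replace the entropy by the divergence from a reference probability measure. They prove that the modified flow converges to a regularised, and hence biased, solution.

We return to the original flow. Under the assumptions of Section 3, all of its mass escapes to infinity, but the part that has not yet escaped solves the unregularised problem. When the maximum entropy solution has compact support and finite entropy, it is the one selected. Neither conclusion depends on $\alpha$.

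Informally, the reason is as follows. The drift is homogeneous of degree $-1$ in $\rho$, so a cluster holding a fraction $q$ of the mass evolves with effective noise level $\alpha q$. Losing mass cools the cluster, and cooling slows the loss. The balance is reached at
$$\alpha q\sim\frac{1}{\min\{n/2,1\}\log t}.$$
This is a logarithmic annealing schedule, generated by a time-homogeneous equation. It is slow enough because the potential is strictly positive, which makes passing between wells easier than escaping to infinity.

**Earlier work.** Mean-field Langevin dynamics with confinement converge to the regularised minimiser (Hu et al., 2021; Nitanda et al., 2022; Chizat, 2022). Chizat (2022) removes the bias, with excess loss $O(\log\log t/\log t)$, by imposing a temperature $c/\log t$. This requires uniform log-Sobolev inequalities and a constant $c$ above a problem-dependent threshold, as in classical annealing (Holley et al., 1989). We obtain the same rate, when some solution has compact support, with no schedule, threshold or confinement. We borrow from Chizat's proof the comparison, through convexity, with the concave optimal value of the regularised problem. Annealing in weakly growing potentials, with an imposed schedule, is studied by Fournier et al. (2021).

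For bounded interaction potentials and linear diffusion, Carrillo et al. (2019) rule out steady states, and Carrillo et al. (2023) give conditions for convergence to the heat kernel. We use the entropy relative to the heat kernel, as they do, when $n\le2$. Local Gibbs profiles in a fixed non-confining potential are described by Aghion et al. (2019). In those settings the attraction does not strengthen as mass is lost.

For Gaussian mixtures, Wasserstein–Fisher–Rao descent, which reweights particles, reaches the nonparametric maximum likelihood estimator (NPMLE) from initial laws of full support (Yan et al., 2024; Wang et al., 2026). Noiseless transport can fail to do so even from a Gaussian initial law (Wang et al., 2026). Our result shows that any fixed amount of noise repairs the continuous-time transport flow, provided that one conditions on not having escaped.

## 2 Background

### 2.1 Fredholm Integral Equations of the First Kind

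Let $\mu$ be a probability measure on $\mathbb R^d$ and $K$ a positive function on $\mathbb R^n\times\mathbb R^d$. For a nonzero finite measure $v$ on $\mathbb R^n$, put
$$vK(y)=\int K(x,y)\,v(dx),\qquad G(v)=-\int\log vK\,d\mu .$$
Let $G^\star$ be the infimum of $G$ over probability measures, and let $\mathcal M$ be the set of minimisers. If $K$ is a Markov density and $\mu=\rho K$ is solvable, then $G(\rho)-G^\star=\mathrm{KL}(\mu,\rho K)$ and $\mathcal M$ is the set of solutions. If $\mu$ is an empirical measure, $\mathcal M$ is the set of NPMLEs.

Write $\mathrm{ent}(v)=-\int v\log v$, with value $-\infty$ if $v$ has no density, and
$$E_a(\rho)=G(\rho)-a\,\mathrm{ent}(\rho).$$
We write $B_r$ for the open ball of radius $r$ about the origin, and $\mathcal P(B_r)$ for the probability measures on it.

### 2.2 Wasserstein Gradient Flows

The first variation of $G$ at $v$ is $-\varphi_v$, where
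$$\varphi_v(x)=\int\frac{K(x,y)}{vK(y)}\,\mu(dy)>0 .$$
The definitions and the inequality $\log z\le z-1$ give
$$G(\lambda v)=G(v)-\log\lambda,\qquad \int\varphi_v\,dv=1,\qquad G(v)-G(v')\le\int\varphi_v\,dv'-1. \tag{1}$$
The gradient flow of $E_\alpha$ and its SDE are
$$\partial_t\rho_t=\alpha\Delta\rho_t-\nabla\cdot(\rho_t\nabla\varphi_{\rho_t}),\qquad dX_t=\nabla\varphi_{\rho_t}(X_t)\,dt+\sqrt{2\alpha}\,dW_t,\quad X_t\sim\rho_t. \tag{2}$$

## 3 Gradient Flow Approach

Fix $A\ge1$, put $w(x,y)=(2+|x|+|y|)^A$, and assume the following.

**(A1)** $K$ and its $x$-derivatives up to order three are jointly continuous, and
$$e^{-w(x,y)}\le K(x,y)\le e^{w(0,y)-|x|^{1/A}},\qquad |\nabla_x^jK|\le wK\quad(j=1,2,3).$$

**(A2)** $\int\exp(|y|^{1/A})\,\mu(dy)\le A$ and $\int|x|^2\rho_0(dx)\le A$.

For large $A$, (A1) holds for $K(x,y)=\mathcal N(y;f(x),\Sigma)$ whenever $f\in C^3$ has derivatives of polynomial growth and $|f(x)|$ grows at least like a positive power of $|x|$. The initial law may be a point mass. We do not need $K$ to be normalised.

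If $\mu$ has compact support, (2) has a unique solution. Otherwise, a *solution* means a weak limit, at every time, of solutions with compactly supported data $\mu_k\to\mu$ satisfying (A2). Truncations of $\mu$ are one such choice. Section 4.1 shows that these limits exist and solve the PDE in (2) weakly. We do not claim that they are unique.

### 3.1 Main Result

For $b>0$ and large $t$, set
$$\kappa=\min\{n/2,1\},\qquad a_t=\frac1{\kappa\log(\alpha t)},\qquad R_t=(\log\alpha t)^b,\qquad \nu_t=\rho_t(\,\cdot\mid B_{R_t}).$$

**Theorem 1.** *Assume (A1) and (A2), and let $\alpha>0$. There is $b_0=b_0(A,\alpha,n)$ such that, for every $b\ge b_0$, every solution of (2) has the following properties as $t\to\infty$.*

*(a) Uniformly over $\mu$ and $\rho_0$ satisfying (A2),*
$$\alpha\,\rho_t(B_{R_t})/a_t\to1,\qquad G(\nu_t)\to G^\star .$$
*Along any sequence $t\to\infty$, the measures $\nu_t$ are tight and their limit points lie in $\mathcal M$. In particular, if $\mathcal M=\{\rho^\star\}$, then for every continuous $f$ of compact support,*
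$$\alpha\kappa\log t\int f\,d\rho_t\longrightarrow\int f\,d\rho^\star .$$

*(b) If $\mathcal M$ contains an element of $\mathcal P(B_r)$, then for some constant $C$ and all large $t$,*
$$E_{a_t}(\nu_t)\le\inf_{\mathcal P(B_r)}E_{a_t}+\frac{C\,a_t}{\log\log t},\qquad G(\nu_t)-G^\star\le C\,\frac{\log\log t}{\log t}.$$

*(c) If $\rho^\star$ maximises the entropy over $\mathcal M$, and has compact support and finite entropy, then*
$$\|\nu_t-\rho^\star\|_{L^1}\to0,\qquad G(\nu_t)-G^\star=o(1/\log t).$$

By (b), the surviving mass nearly minimises the original functional with $\alpha$ replaced by $a_t$. Part (b) applies whenever $\mu$ has compact support, and so to every finite data set. Indeed, a minimiser $\sigma$ is carried by $\{\varphi_\sigma=1\}$, which is then bounded.

Below, $C$ and $c$ denote positive constants that may change from line to line. They depend only on $A,\alpha,n$ and, from Section 4.2 on, on $b$ and $r$. The same is true of the threshold in "for large $t$".

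### 3.2 Properties of the Functional $G$

Define
$$\Phi_v(x)=(1+|x|^2)\int \frac{w(x,y)K(x,y)}{vK(y)}\,\mu(dy).$$
By (A1), $\Phi_v$ dominates $(1+|x|^2)|\nabla^j\varphi_v|$ for $j=0,1,2$.

**Lemma 2.** *Let $v$ have mass at most $\alpha+2$, and let $G(v)\le g$ with $g\ge2$. Then $\int\Phi_v\,dv\le g^C$, and for $L\ge g^C$,*
$$\int_{|x|\ge L}\Phi_v\,dv+G(v1_{B_L})-G(v)\le e^{-L^c}. \tag{3}$$

*Proof.* Let $z=\int e^{-|x|^{1/A}}dv$. Since $vK(y)\le ze^{w(0,y)}$, we have $z\ge e^{-g-C}$. The ball of radius $(g+C)^A$ therefore has $v$-mass at least $z/2$. For larger $L$, the two bounds on $K$ give
$$q(y):=\frac{(v1_{B_L^c})K(y)}{(v1_{B_L})K(y)}\le\exp\big((g+|y|)^C-L^{1/A}\big).$$

Suppose that $L$ exceeds a sufficiently large power of $g$. For a small $c'>0$, we have $q(y)\le\exp(-L^{1/A}/2)$ when $|y|\le L^{c'}$. The remaining $y$ have $\mu$-measure at most $A\exp(-L^{c'/A})$, and on them $\log(1+q)\le1+(g+|y|)^C$. By Cauchy–Schwarz,
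$$G(v1_{B_L})-G(v)=\int\log(1+q)\,d\mu\le e^{-L^c}.$$

Consider the probability measure $\Pi(dx,dy)=K(x,y)v(dx)\mu(dy)/vK(y)$. It satisfies
$$\Pi(|x|\ge L)=\int\frac{q}{1+q}\,d\mu\le e^{-L^c},$$
and its second marginal is $\mu$. Hence $\int(1+|x|^2)^2w^2\,d\Pi\le g^C$. Cauchy–Schwarz gives both bounds on $\Phi_v$, after decreasing $c$. We take $c\le1/A$. ∎

For a probability measure $\rho$, (1) gives $G(\rho1_{B_L})\ge G^\star+\rho(B_L^c)$. Thus, if $G(\rho)\le g$ and $L\ge g^C$,
$$\rho(B_L^c)\le G(\rho)-G^\star+e^{-L^c}. \tag{4}$$

We also use a continuity property. Suppose that $\mu_k\to\mu$ weakly, all satisfying (A2), and that $v_k\to v\ne0$ weakly. Write $G_k$ for the functional with data $\mu_k$. Then
$$G_k(v_k)\to G(v), \tag{5}$$
because $v_kK\to vK$ locally uniformly and $|\log v_kK|$ is bounded by a fixed multiple of $w(0,\cdot)$.

Clearly $|G^\star|\le C$. By (4) and (5), minimising sequences are tight and $\mathcal M$ is nonempty. Applying (3) to a minimiser gives
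$$G_r^\star:=\inf_{\mathcal P(B_r)}G\le G^\star+e^{-r^c}\qquad(r\ge C). \tag{6}$$

Finally, fix $r>0$ and put $e(a)=\inf_{\mathcal P(B_r)}E_a$. This function is concave, and for small $a$,
$$G_r^\star-Ca\le e(a)\le G_r^\star+Ca\log(1/a),\qquad |e'(a)|\le C\log(1/a)\ \text{ a.e.} \tag{7}$$
The lower bound follows from $\mathrm{ent}\le\log|B_r|$. For the upper bound, contract a competitor by the factor $1-a$ and convolve it with the uniform law on $B_{ar}$. Its entropy is then at least $\log|B_{ar}|$, and $G$ changes by at most $Ca$ because $|\nabla_x\log K|\le w$. The derivative bound follows by comparison with the chords over $[a/2,a]$ and $[a,2a]$.

## 4 Nonlinear SDE Approach

Set $u_t=\alpha\rho_{t/\alpha}$. By homogeneity,
$$\partial_tu=\nabla\cdot(up),\qquad p=\nabla\log h,\qquad h=ue^{-\varphi}\le u,\qquad \varphi=\varphi_u .$$
The parameter $\alpha$ now appears only as the total mass of $u$. We work in this time scale throughout the section, and write
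$$F=G(u)-\mathrm{ent}(u),\qquad D=\int u|p|^2,\qquad I=\int\frac{|\nabla u|^2}u,\qquad V=\int|x|^2u .$$
We use the Gagliardo–Nirenberg inequality
$$\int |f|^{2+4/n}\le C\|\nabla f\|_2^2\,\|f\|_2^{4/n}. \tag{8}$$

### 4.1 Existence and Uniqueness

**Proposition 3.** *If $\mu$ has compact support, (2) has a unique global solution. It satisfies $V\le C(1+t)^2$ and $|G(u_t)|\le C\log(2+t)$ for all $t$. For $t\ge1$, also $|F|\le C\log(2+t)$.*

*Proof.* While $V$ is bounded, $uK$ is bounded below on the support of $\mu$. The drift is then bounded and Lipschitz, both in $x$ and in the law. Standard McKean–Vlasov theory (Sznitman, 1991) gives a unique solution for as long as $V$ remains bounded.

For $t>0$ this solution has a positive classical density, finite entropy and locally time-integrable Fisher information (Bogachev et al., 2015). The usual chain rule gives
$$F'=-D,\qquad \frac d{dt}\mathrm{ent}(u)=I+\int u\Delta\varphi,\qquad V'=2n\alpha+2\int u\,x\cdot\nabla\varphi .$$

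We have $G(u)\ge-C$, and Chebyshev's inequality gives $G(u)\le(2+V)^C$. By Lemma 2, $V'\le(2+G(u)_+)^C$. Hence $V$, $G(u)$ and $\int u|\Delta\varphi|$ are at most $C$ on an interval $[0,\tau]$, with $c\le\tau\le1$.

By Jensen's inequality and (8), $I\ge c\exp(-2\,\mathrm{ent}(u)/(n\alpha))$. The differential inequality for the entropy then gives $\mathrm{ent}(u_\tau)\ge-C$. Thus $F\le C$ after time $\tau$.

Comparison with a Gaussian gives $\mathrm{ent}(u)\le C\log(2+V)$. Therefore $G(u)\le C\log(2+V)$ and $V'\le C(2+V)^{1/2}$. All the assertions follow. ∎

For general $\mu$, take $\mu_k\to\mu$ as in Section 3. Proposition 3 and Lemma 2 bound $\int(|x|^2+|\nabla\varphi_{u^k}|)u^k$ on compact time intervals, uniformly in $k$. By Arzelà–Ascoli, a subsequence converges weakly at every time.

For a test function $f\in C_c^\infty$, the ratio $\int\nabla f\cdot\nabla_xK(x,y)\,u^k(dx)/u^kK(y)$ converges locally uniformly in $y$, and is bounded by a multiple of $w(0,y)$. The limit therefore solves the PDE weakly.

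Until the end of the proof of Proposition 7, we assume that $\mu$ has compact support. No constant will depend on that support.

### 4.2 Local Equilibrium

For large $t$, put
$$\ell=\log t,\qquad s=\log\ell,\qquad \eta=s/\ell,\qquad R=\ell^b,\qquad B=B_R,\qquad m=u(B).$$
By Lemma 2 and Proposition 3, we can choose $b_0$ so that $e^{-R^{1/A}}\le t^{-3}$ and
$$\int\Phi_u\,u\le\ell^C,\qquad \int_{|x|\ge R/2}\Phi_u\,u+G(u1_B)-G(u)\le t^{-3}. \tag{9}$$

Define $\Lambda=\Lambda(t)$ by
$$e^{-\Lambda}=\alpha(4\pi t)^{-n/2}\quad(n\le2),\qquad e^{-\Lambda}=(t\,\ell^3R^n)^{-1}\quad(n\ge3).$$
In both cases, $\Lambda=\kappa\ell+O(s)$ and $d\Lambda/ds=\Lambda(1+O(\eta))$. We compare $u1_B$ with other densities through
$$\Omega(v)=G(v)+\int v(\log v+\Lambda-1).$$
The benchmark is
$$\omega(\Lambda):=\inf_{\sigma\in\mathcal P(B_r)}\Omega(\sigma/\Lambda)=e(1/\Lambda)+\log\Lambda+1-\frac{1+\log\Lambda}\Lambda .$$

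Call a time *slow* if $D\le\ell^4/t$.

**Lemma 4.** *For large $t$,*
$$\int_Bh\le\ell^Ct^{1-\kappa}(D+1/t). \tag{10}$$
*At slow times, $\int u^{1+2/n}\le\ell^C$, and every Borel set $U\subset B$ satisfies*
$$\int_Uu\big(|\log u|+(\log h+\Lambda)_+\big)\le Cs\,u(U)+\ell^{-2}, \tag{11}$$
$$\Lambda u(U)\le(1+C\eta)\int_U\varphi u+2\ell^{-2}. \tag{12}$$
*In particular, $\Lambda m\le1+C\eta$ at slow times.*

*Proof.* Let $f=\sqrt h$. Then $\|f\|_2^2\le\alpha$ and $D=4\int e^\varphi|\nabla f|^2\ge4\|\nabla f\|_2^2$. Split $f$ at frequency one. The high-frequency part has squared $L^2$ norm at most $D$. By Cauchy–Schwarz, the low-frequency part has squared supremum norm at most
$$C\,(D+1/t)\int_{|k|\le1}\frac{dk}{t^{-1}+|k|^2}\le C\ell\,t^{1-\kappa}(D+1/t).$$
Since $|B|\le\ell^C$, this proves (10).

Now let $t$ be slow. Expanding $D$ and integrating by parts gives $I\le D+2\int u|\Delta\varphi|\le\ell^C$. Thus $\int u^{1+2/n}\le\ell^C$ by (8). Hölder's inequality gives
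$$\int_Zu(\ell+\log_+u)\le\ell^C|Z|^{1/(n+2)}\qquad\text{whenever }|Z|\le1. \tag{13}$$

By (10), the set $Z=\{x\in B:u>\ell^j\text{ or }h>\ell^je^{-\Lambda}\}$ has measure at most $\ell^{C-j}$. Off $Z$, both $\log_+u$ and $(\log h+\Lambda)_+$ are at most $js$. On $Z$, use (13) and $h\le u$. For the negative part, use $u\log_-u\le js\,u+C\ell^{-j/2}$. A sufficiently large constant $j$ gives (11).

Finally, $\varphi=\Lambda+\log u-(\log h+\Lambda)$, so (11) implies (12). ∎

The next estimate shows that, at slow times, suboptimality forces a deficit of mass. Put $\beta=(1-\Lambda m)_+$.

**Proposition 5.** *Fix $C_0$, on which constants may now depend. There are $L_0$ and functions $\delta_L=e^{-CL^A}$, $\theta_L=Ce^{-L^c}$, with $c\le1$, such that the following holds. Let $t$ be large and slow, with $G(u)\le\log\Lambda+C_0$, and let $L_0\le L\le s^{1/(2A)}$. If $\beta\le\delta_L$, then*
$$\Omega(u1_B)\le\omega(\Lambda)+\theta_L(\beta+\eta).$$

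*Proof.* Take $L_0\ge r+1$, and write $m'=u(B_L)$ and $m''=m-m'$.

*Step 1: most of the mass is in $B_L$.* The measure $\Lambda u1_B$ has mass at most $2$, and its value of $G$ is at most $C_0+1$. Also $\varphi_u\le\varphi_{u1_B}$. Lemma 2, applied to this measure, gives $\int_{B\setminus B_L}\varphi u\le e^{-L^c}$. By (12),
$$\Lambda m''\le2e^{-L^c}+2\ell^{-2},\qquad \Lambda m'\ge\tfrac12,\qquad |\Lambda m'-1|\le C(\beta+\eta+e^{-L^c}). \tag{14}$$

Choose $y_0\le C$ with $\mu(|y|\le y_0)\ge1/2$. For such $y$, we have $uK(y)\le C(m+t^{-3})\le C/\ell$. The lower bound on $K$ therefore yields, for some $C_1\ge1$,
$$\varphi\ge\ell\,e^{-C_1L^A}\quad\text{on }B_L. \tag{15}$$

*Step 2: $h$ is nearly constant on $B_L$.* Let $\bar h$ be its average there, and put $\xi=-\log\bar h-\Lambda$. By (10), $\xi\ge-Cs$. By (1) and (12),
$$\int_{B_L}\varphi u\le1-\Lambda m''+C\eta\le\Lambda m'+\beta+C\eta .$$
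Jensen's inequality gives $\int_{B_L}h\ge m'\exp(-\int_{B_L}\varphi u/m')$. Together with (14), these bounds imply
$$|\xi|\le C\ell(\beta+\eta). \tag{16}$$

Let $Z=\{x\in B_L:|\log(h/\bar h)|>1/\ell\}$. Replacing the mean of $\sqrt h$ by $\sqrt{\bar h}$ in the Poincaré inequality costs at most a factor of two. Hence
$$\int_{B_L}(\sqrt h-\sqrt{\bar h})^2\le CL^2D\,e^{-\inf_{B_L}\varphi}.$$
Since $De^\Lambda\le\ell^C$, Chebyshev's inequality, (15) and (16) give
$$|Z|\le\exp\big(Cs+C\ell\beta-\ell e^{-C_1L^A}\big).$$
Take $\delta_L=e^{-2C_1L^A}$ and $L_0$ large. As $L^A\le\sqrt s$, we obtain $|Z|\le e^{-\sqrt\ell}$.

*Step 3: move the competitor off $Z$.* Let $\sigma\in\mathcal P(B_r)$ have finite entropy. Partition space into cubes $Q$ of side $\ell^{-2}$, and put
$$\sigma'=\sum_Q\sigma(Q)\frac{1_{Q\setminus Z}}{|Q\setminus Z|},\qquad v=\sigma'/\Lambda .$$
The bound $|\nabla_x\log K|\le w$ gives $G(\sigma')\le G(\sigma)+C\ell^{-2}$. Jensen's inequality and $|Z|/|Q|\le\ell^{-3}$ give $\mathrm{ent}(\sigma')\ge\mathrm{ent}(\sigma)-\ell^{-2}$. Thus $v$ is carried by $B_L\setminus Z$, and $\Omega(v)\le\Omega(\sigma/\Lambda)+C\ell^{-2}$.

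*Step 4: convexity.* By (1), $G(u)-G(v)\le\int_B\varphi(v-u)$. Add the tangent inequality for $z\mapsto z(\log z+\Lambda-1)$ and use (9). This gives
$$\Omega(u1_B)-\Omega(v)\le t^{-3}+\int_B(u-v)(\log h+\Lambda).$$

By (11), the integral over $B\setminus B_L$ is at most $Csm''+\ell^{-2}$. The integral over $B_L$ equals
$$-\xi(m'-1/\Lambda)+\int_{B_L}(u-v)\log(h/\bar h).$$
Off $Z$, the last integral contributes at most $(m+1/\Lambda)/\ell\le C\ell^{-2}$. On $Z$, we have $v=0$ and $\log(h/\bar h)\le\log_+u+C\ell$, so (13) bounds the contribution by $\ell^{-2}$.

Using (14) and (16), we conclude that
$$\Omega(u1_B)-\Omega(\sigma/\Lambda)\le C(\beta+\eta)(\beta+\eta+e^{-L^c}).$$
Both $\beta$ and $\eta$ are at most $e^{-L^c}$. Taking the infimum over $\sigma$ completes the proof. ∎

### 4.3 A Lyapunov Functional

The energy $F$ is dominated by the entropy of the escaped mass. We remove that contribution, in different ways in low and high dimension.

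**Proposition 6.** *For large $t$ there are a locally absolutely continuous function $W$ and a function $J\ge0$ such that, almost everywhere,*
$$W'\le\Lambda'm-\frac D{2\ell^3}-\frac J{2t}+\frac C{t\ell^3}. \tag{17}$$
*At all large times, $W\ge\Omega(u1_B)-C\ell^{-2}$. At slow times, $W\le\Omega(u1_B)+J+C\ell^{-2}$. At each fixed large time, $W$ is bounded above uniformly in $\mu$ and $\rho_0$.*

*Proof.* We take $W=W_0+\ell^{-3}F$. By Proposition 3, the second term is $O(\ell^{-2})$, and its derivative is at most $-\ell^{-3}D+C/(t\ell^3)$.

Let $\chi(x)=\chi_0(|x|/R)$, where $\chi_0$ is smooth and nonincreasing, equals $1$ on $[0,1/2]$ and vanishes on $[1,\infty)$.

*Case $n\le2$.* Let $\gamma=e^{-\Lambda-|x|^2/(4t)}$, the heat kernel of mass $\alpha$. Put
$$W_0=G(u)+\int u\log\frac u\gamma=F+\alpha\Lambda+\frac V{4t},\qquad J=t\int u\Big|p+\frac x{2t}\Big|^2 .$$
Using $V'=-2\int u\,x\cdot p$ and $\int x\cdot\nabla u=-n\alpha$, we find
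$$W_0'=-\frac Jt-\frac1{2t}\int u\,x\cdot\nabla\varphi .$$
We have $u\nabla\varphi=\nabla u-up$ and $x\cdot\nabla\chi\le0$. Hence (9) gives
$$-\int u\,x\cdot\nabla\varphi\le t^{-3}+\int\chi u\,x\cdot p+\int u(n\chi+x\cdot\nabla\chi)\le t^{-3}+R\sqrt{\alpha J/t}+nm .$$
Since $\Lambda'=n/(2t)$, we obtain $W_0'\le\Lambda'm-J/(2t)+CR^2/t^2$. This proves (17).

Write $H(u,\gamma)=u\log(u/\gamma)-u+\gamma\ge0$, so that $W_0=G(u)+\int H(u,\gamma)$. On $B$, the difference $H(u,\gamma)-u(\log u+\Lambda-1)$ is nonnegative, and its integral is at most $\ell^Ct^{-1/2}$. This gives the lower bound on $W$.

For the upper bound, let $t$ be slow and put $\alpha'=\int h$. Since $u-h\le u\min\{1,\varphi\}$, we have $0\le\alpha-\alpha'\le m+t^{-3}\le C/\ell$. The Gaussian log-Sobolev inequality (Gross, 1975), with variance $2t$, gives
$$\int H(h,\gamma)\le t\int h\Big|\nabla\log\frac h\gamma\Big|^2+H(\alpha',\alpha)\le J+C\ell^{-2}.$$
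By convexity,
$$\int_{B^c}\big[H(u,\gamma)-H(h,\gamma)\big]\le\int_{B^c}(u-h)\Big(\log_+u+\Lambda+\frac{|x|^2}{4t}\Big)\le\ell^Ct^{-3/2}.$$
The last step uses (9), Cauchy–Schwarz and $\int u\log_+^2u\le\ell^C$. The upper bound on $W$ follows.

*Case $n\ge3$.* Let $\varepsilon=e^{-\Lambda}$ and $J=0$. Define
$$\psi(u)=u\log(1+\varepsilon/u)+\varepsilon\log(1+u/\varepsilon),\qquad W_0=F+\alpha(\Lambda-1)+\int(1-\chi^2)\psi(u).$$
Direct calculation gives
$$\psi'=\log(1+\varepsilon/u),\qquad u\psi''=-\frac\varepsilon{u+\varepsilon},\qquad \partial_\varepsilon\psi=\log(1+u/\varepsilon).$$
Also $u\psi'^2\le\varepsilon$ and $0\le\psi\le2\sqrt{\varepsilon u}$. Both
$$u(\log u+\Lambda-1)+\psi(u)=(u+\varepsilon)\log(1+u/\varepsilon)-u\qquad\text{and}\qquad u-\varepsilon\log(1+u/\varepsilon)$$
lie between $0$ and $C\varepsilon^{-2/n}u^{1+2/n}$. Put $Y=\varepsilon^{-2/n}\int_{B^c}u^{1+2/n}$. Then
$$0\le W_0-G(u)-\int_Bu(\log u+\Lambda-1)\le Ct^{-1/2}+CY. \tag{18}$$

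Let $I_{\rm out}$ and $D_{\rm out}$ be the integrals defining $I$ and $D$ with the weight $1-\chi^2$ inserted. Expanding the square, integrating by parts and using (9) gives
$$I_{\rm out}\le D_{\rm out}+Ct^{-3}.$$
Apply (8) to $(1-\chi)\sqrt u$. On the annulus $R/2\le|x|\le R$, use $u\le h+\varphi u$ with (9) and (10). This gives $\int_{B^c}u^{1+2/n}\le\ell^C(D+1/t)$, and hence
$$Y\le\ell^Ct^{2/3}(D+1/t). \tag{19}$$
The two comparisons between $W$ and $\Omega$ follow from (9), (18) and (19).

It remains to differentiate $W_0$. The variation of $\chi$ contributes a nonpositive term, since $\chi$ increases with $t$. The variation of $\Lambda$ and $\varepsilon$ contributes
$$\Lambda'\Big[\alpha-\int(1-\chi^2)\,\varepsilon\log(1+u/\varepsilon)\Big]\le\Lambda'(m+CY).$$
By (19), $C\Lambda'Y\le D/(2\ell^3)+1/(t\ell^3)$ for large $t$.

The variation of $u$ contributes
$$-D+\int(1-\chi^2)\frac\varepsilon{u+\varepsilon}\nabla u\cdot p+2\int\chi\psi'\,u\,p\cdot\nabla\chi .$$
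By Young's inequality, this is at most
$$-D+\tfrac12I_{\rm out}+\tfrac12D_{\rm out}+\int\chi^2u|p|^2+\int|\nabla\chi|^2u\psi'^2\le Ct^{-3}+C\varepsilon R^n\le\frac C{t\ell^3}.$$
These bounds prove (17).

In both cases, the bound at a fixed time follows from Proposition 3. For $n\ge3$, also use $\psi(u)\le2u+u\log_-u$ and $\int u\log_-u\le C(1+V)$. ∎

### 4.4 Long-Time Behaviour

**Proposition 7.** *For every $r>0$ and all large $t$,*
$$\Omega(u1_B)\le\omega(\Lambda)+\frac C{\ell s}. \tag{20}$$

*Proof.* Put $\Gamma=W-\omega(\Lambda)$ and use $s$ as the time variable. Thus $d/ds=t\ell\,d/dt$ and $\eta=se^{-s}$. By (7), $\frac d{ds}\omega(\Lambda)=1+O(\eta)$. Hence (17) gives
$$\frac{d\Gamma}{ds}\le(1+C\eta)\Lambda m-1+C\eta-\frac{tD}{2\ell^2}-\frac{\ell J}2 .$$
At a time that is not slow, the right side is at most $C\ell-\ell^2/2\le-1$. At a slow time, Lemma 4 gives
$$\frac{d\Gamma}{ds}\le-\beta-\frac{\ell J}2+C\eta. \tag{21}$$

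Since $\eta$ is integrable in $s$, we have $\Gamma\le C$. Moreover, $\int_Bu(\log u+\Lambda-1)\ge-e^{-\Lambda}|B|\ge-1$. Proposition 6 therefore gives $G(u)\le\log\Lambda+C_0$ for all large $t$, so Proposition 5 applies.

Let $L_0\le L\le s^{1/(2A)}$. At a slow time, either $\beta>\delta_L$, or
$$\Gamma\le\theta_L(\beta+\eta)+J+C\ell^{-2}\le\theta_L\big(\beta+2\eta+\ell J/2\big).$$
Here we used $\theta_L\ge ce^{-\sqrt s}$. Combining the cases, we obtain, at almost every large time and with $C$ independent of $L$,
$$\frac{d\Gamma}{ds}\le-\min\{\delta_L,\Gamma/\theta_L\}+C\eta. \tag{22}$$

First fix $L$ with $\theta_L\le1/2$. After a bounded interval of $s$, (22) forces $\Gamma$ to remain below $\delta_L/2$. From then on, $d\Gamma_+/ds\le-2\Gamma_++Cse^{-s}$, and so $\Gamma\le C\eta$.

Next take $L=s^{1/(2A)}$. For large $s$, we have $\theta_L\le s^{-2}$ and $\delta_L\ge\ell^{-1/2}\ge s^2\Gamma$. Thus
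$$\frac{d\Gamma_+}{ds}\le-s^2\Gamma_++Cse^{-s}.$$
A large multiple of $e^{-s}/s$ is a supersolution. Hence $\Gamma\le C/(\ell s)$, and the lower bound on $W$ gives (20). ∎

Inequality (20) passes to the solutions constructed for general $\mu$. At a fixed large time, it bounds both $\int_Bu^k\log u^k$ and $G_k(u^k1_B)$ from above. The densities $u^k1_B$ are therefore uniformly integrable, with masses bounded below, and they converge weakly in $L^1(B)$ to $u1_B$. Now use (5), the lower semicontinuity of $\int_Bu\log u$, and $\limsup_ke_k(a)\le e(a)$. The last fact follows by applying (5) to each competitor.

*Proof of Theorem 1.* Write $u1_B=m\nu$ and $z=\Lambda m$. In the original time scale, $\nu=\nu_{t/\alpha}$ and $m=\alpha\rho_{t/\alpha}(B)$. Expanding (20) and discarding the nonnegative term $(z\log z-z+1)/\Lambda$ gives
$$G(\nu)-\frac z\Lambda\mathrm{ent}(\nu)+(z-1-\log z)-(z-1)\frac{\log\Lambda}\Lambda\le e(1/\Lambda)+\frac C{\ell s}. \tag{23}$$

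*(a)* We have $\mathrm{ent}(\nu)\le\log|B|\le Cs$. By (7), the quantity $G(\nu)+z-1-\log z$ is at most $G_r^\star+C(1+z)\eta$. Thus $z$ is bounded, and
$$\big[G(\nu)-G^\star\big]+\big[z-1-\log z\big]\le G_r^\star-G^\star+C\eta. \tag{24}$$
Both brackets are nonnegative. Let $t\to\infty$ and then $r\to\infty$, using (6). This proves $z\to1$ and $G(\nu)\to G^\star$, uniformly. Tightness and the identification of limit points follow from (4) and (5).

*(b)* Now $G_r^\star=G^\star$, so (24) gives the stated rate. Inequality (23) also yields $-\mathrm{ent}(\nu)\le Cs$, and hence $|\mathrm{ent}(\nu)|\le Cs$. Since $z\to1$, the left side of (23) is at least
$$E_{1/\Lambda}(\nu)+\tfrac14(z-1)^2-C\eta|z-1|\ge E_{1/\Lambda}(\nu)-C\eta^2 .$$
By (7) and the entropy bound, replacing $1/\Lambda$ by $1/(\kappa\ell)$ on both sides costs another $O(\eta^2)$. As $\eta^2\le1/(\ell s)$, part (b) follows.

*(c)* We return to the original time scale. Testing (b) with $\rho^\star$ gives
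$$0\le\frac{G(\nu_t)-G^\star}{a_t}\le\mathrm{ent}(\nu_t)-\mathrm{ent}(\rho^\star)+o(1). \tag{25}$$
By (4) and (b), $\nu_t(B_L^c)\le C\eta+e^{-L^c}$ for $L\ge C$. Since $\nu_t$ is carried by $B_{R_t}$, it follows that $\int\log^2(2+|x|)\,d\nu_t\le C+C\eta s^2\le C$.

Let $\pi$ be the probability density proportional to $(2+|x|)^{-n-1}$. We have
$$\mathrm{ent}(\nu)=-\mathrm{KL}(\nu,\pi)-\int\log\pi\,d\nu .$$
Entropy is therefore upper semicontinuous along weakly convergent sequences that obey this moment bound.

By (25), every limit point of $\nu_t$ has entropy at least $\mathrm{ent}(\rho^\star)$. It also lies in the convex set $\mathcal M$, so it equals $\rho^\star$ by strict concavity. Hence $\nu_t\to\rho^\star$ weakly and $\mathrm{ent}(\nu_t)\to\mathrm{ent}(\rho^\star)$. Now (25) gives $G(\nu_t)-G^\star=o(a_t)$.

Finally, upper semicontinuity applies to $\bar\nu_t=(\nu_t+\rho^\star)/2$. Thus
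$$\mathrm{KL}(\nu_t,\bar\nu_t)+\mathrm{KL}(\rho^\star,\bar\nu_t)=2\,\mathrm{ent}(\bar\nu_t)-\mathrm{ent}(\nu_t)-\mathrm{ent}(\rho^\star)\to0 .$$
Pinsker's inequality gives convergence in $L^1$. ∎

## 5 Sampled Data

In applications, $\mu$ is replaced by the empirical measure $\mu^M$ of $M$ independent observations. The uniformity in Theorem 1 removes any need to relate the running time to $M$.

**Corollary 8.** *Assume (A1) and (A2), with strict inequality in the condition on $\mu$, and let $b\ge b_0$. Let $\nu_t^M$ be the conditioned flow with data $\mu^M$. Almost surely, for every sequence $t_M\to\infty$, the measures $\nu^M_{t_M}$ are tight and their limit points lie in $\mathcal M$.*

*Proof.* Almost surely, $\mu^M\to\mu$ and $\mu^M$ satisfies (A2) for large $M$. Theorem 1(a) gives $G_M(\nu^M_{t_M})-\min G_M\to0$, and (4) gives tightness. By (5), any limit point $\nu$ satisfies $G(\nu)\le\lim_MG_M(\sigma)=G(\sigma)$ for every probability measure $\sigma$. ∎

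These results concern the continuous-time mean-field equation. We prove no long-time statement for a fixed number of particles or a fixed time step.

## 6 Examples

### 6.1 Toy Example

Take $K(x,y)=\mathcal N(y;x,\sigma_K^2)$ and $\mu=\mathcal N(x_0,\sigma_\rho^2+\sigma_K^2)$ on $\mathbb R$. Crucinio, Doucet and Johansen (n.d.) minimise $E_\alpha$ among Gaussians and find a variance that blows up as $\alpha\uparrow1$. The long-time limit of the flow has no such threshold. For every $\alpha>0$, Theorem 1(a) gives the vague convergence
$$\tfrac\alpha2(\log t)\,\rho_t\longrightarrow\mathcal N(x_0,\sigma_\rho^2),$$
and the limit is the exact solution.

### 6.2 An Underdetermined Equation

Let $n\ge2$, $K(x,y)=\mathcal N(y;|x|^2,1)$ and $\mu=\sigma K$, where $\sigma$ is a bounded probability density of compact support. The solutions are exactly the measures under which $|x|$ has the same law as under $\sigma$. By concavity, the maximum entropy solution is the rotational average of $\sigma$. Theorem 1(c) shows that $\nu_t$ converges to it in $L^1$, from every initial law with finite second moment.

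### 6.3 Sharpness of the Rate

Let $K(x,y)=\mathcal N(y;x,\mathrm{Id})$ and $\mu=\delta_0$. Write $a=a_t$, $U(x)=1-e^{-|x|^2/2}$ and $g_t=G(\nu_t)-G^\star$. Then $g_t\ge\int U\,d\nu_t$. The Gibbs variational principle and Laplace's method give
$$g_t-\frac a2\mathrm{ent}(\nu_t)\ge-\frac a2\log\int_{B_{R_t}}e^{-2U/a}\,dx=-\frac{na}4\log(\pi a)+o(a).$$
Testing Theorem 1(b) with $\mathcal N(0,a\,\mathrm{Id})$ conditioned on $B_1$ gives
$$g_t-a\,\mathrm{ent}(\nu_t)\le-\frac{na}2\log(2\pi a)+o(a).$$
Subtracting the second inequality from twice the first yields $g_t\ge(\frac n2\log2+o(1))\,a_t$. The rate in Theorem 1(b) therefore cannot be improved, in general, by more than the factor $\log\log t$.

## References

E. Aghion, D. A. Kessler and E. Barkai. From non-normalizable Boltzmann–Gibbs statistics to infinite-ergodic theory. *Physical Review Letters*, 122:010601, 2019.

V. I. Bogachev, N. V. Krylov, M. Röckner and S. V. Shaposhnikov. *Fokker–Planck–Kolmogorov Equations*. American Mathematical Society, 2015.

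J. A. Carrillo, M. G. Delgadino and F. S. Patacchini. Existence of ground states for aggregation-diffusion equations. *Analysis and Applications*, 2019. arXiv:1803.01915.

J. A. Carrillo, D. Gómez-Castro, Y. Yao and C. Zeng. Asymptotic simplification of aggregation-diffusion equations towards the heat kernel. *Archive for Rational Mechanics and Analysis*, 2023. arXiv:2105.13323.

L. Chizat. Mean-field Langevin dynamics: exponential convergence and annealing. *Transactions on Machine Learning Research*, 2022. arXiv:2202.01009.

F. Crucinio, A. Doucet and A. M. Johansen. Solving Fredholm integral equations of the first kind via Wasserstein gradient flow. Manuscript, n.d.

F. R. Crucinio, V. De Bortoli, A. Doucet and A. M. Johansen. Solving Fredholm integral equations of the first kind via Wasserstein gradient flows. arXiv:2209.09936; journal version in *Stochastic Processes and their Applications*, 2024.

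N. Fournier, P. Monmarché and C. Tardif. Simulated annealing in $\mathbb R^d$ with slowly growing potentials. *Stochastic Processes and their Applications*, 2021. arXiv:1909.01570.

L. Gross. Logarithmic Sobolev inequalities. *American Journal of Mathematics*, 97:1061–1083, 1975.

R. Holley, S. Kusuoka and D. Stroock. Asymptotics of the spectral gap with applications to the theory of simulated annealing. *Journal of Functional Analysis*, 83:333–347, 1989.

K. Hu, Z. Ren, D. Šiška and Ł. Szpruch. Mean-field Langevin dynamics and energy landscape of neural networks. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 57:2043–2065, 2021.

A. Nitanda, D. Wu and T. Suzuki. Convex analysis of the mean field Langevin dynamics. In *AISTATS*, 2022.

A.-S. Sznitman. Topics in propagation of chaos. In *École d'Été de Probabilités de Saint-Flour XIX*, pages 165–251. Springer, 1991.

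X. Wang, Z. Jiang, Z. Li, M. Liu, Y. Wang and J. Yang. Convergence and global optimality of Wasserstein–Fisher–Rao descent for Gaussian mixtures. arXiv:2611.14428, 2026.

Y. Yan, K. Wang and P. Rigollet. Learning Gaussian mixtures using the Wasserstein–Fisher–Rao gradient flow. *The Annals of Statistics*, 2024. arXiv:2301.01766.
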